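# The Easiest Design for Complex Least Squares: Why None Beats the Sphere, and Where Equality Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax risk of linear regression with random covariates depends on their distribution. The known distribution-free lower bound, $d/(n-d+1)$ for $n$ samples in dimension $d$, does not say which distribution is easiest. This paper answers that question exactly for complex covariates. For $d\ge2$ and $n\ge\max(d+7,100)$, the uniform distribution on the sphere has the smallest minimax risk among all distributions on $\mathbb C^d$. It is the only minimizer, up to linear maps and phases. Among unit-norm designs, the sphere minimizes every quantile of the estimation error, for every $n\ge d$. Both proofs use one identity: the Laplace transform of a design, evaluated at the least squares error, has a Beta distribution that does not depend on the design. The exact problem for real covariates remains open.

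## 1 Introduction

Least squares with independent random covariates is the basic model of supervised learning, and it underlies much of the theory of random features and double descent. Complex covariates enter this theory through Fourier features (Belkin et al., 2020). The risk is governed by the inverse of the sample covariance matrix, so it is sensitive to how often that matrix is nearly singular.

Mourtada (2022) showed that least squares is exactly minimax for every nondegenerate design, and that its risk under unit noise is at least $d/(n-d+1)$. His argument works over both $\mathbb R$ and $\mathbb C$. Gaussian designs have risk $d/(n-d-1)$ over $\mathbb R$ and $d/(n-d)$ over $\mathbb C$. He concluded that Gaussian designs are almost the easiest, and explained this by their uniform direction and concentrated norm. Holzmüller (2021) extended the bound to overparameterized models and compared it with specific designs, including the sphere. Neither paper determines the best bound or a design that attains it.

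Classical optimal design (Pukelsheim, 2006) optimizes a function of the population covariance, so it cannot distinguish between isotropic designs. Volume sampling (Dereziński et al., 2022) gives exact inverse moments, but its samples are dependent.

We therefore ask: *At a given sample size and dimension, which covariate distribution makes linear regression easiest?* The contributions are the following.

- We find a statistic of the least squares error whose law is the same for all nondegenerate designs (Lemma 3.1).
- We prove that the error under any unit-norm complex design stochastically dominates the error under the spherical design (Theorem 3.4).
- We prove that the sphere minimizes the minimax risk over all complex designs when $n\ge\max(d+7,100)$ (Theorem 3.7). We also characterize the minimizers and compute the minimum (Section 4).

## 2 Random Designs and Their Laplace Transforms

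Throughout, $d\ge2$, $n\ge d$ and $k=n-d$. We write $|\cdot|$ for the Euclidean norm, $dg$ for Lebesgue measure on $\mathbb C^d$, and $\sigma$ for the uniform distribution on the unit sphere of $\mathbb C^d$.

### 2.1 Minimax Risk

**Definition 2.1.** A *design* is a distribution $\mu$ on $\mathbb C^d$ for which $\Sigma=\mathbb E\,xx^*$ exists and is invertible. It is *nondegenerate* if it gives no mass to any linear hyperplane.

We observe $n$ independent pairs $(x_i,\;x_i^*\beta+\xi_i)$, where $x_i\sim\mu$ and $\xi_i$ is an independent standard complex Gaussian. Let $S_n=\sum_{i\le n}x_ix_i^*$. The minimax risk is
$$R_n(\mu)=\inf_{\hat\beta}\sup_\beta\mathbb E\,(\hat\beta-\beta)^*\Sigma(\hat\beta-\beta)=\mathbb E\operatorname{tr}(\Sigma S_n^{-1}),$$
with value $+\infty$ for degenerate designs. This is Mourtada's (2022) formula, and its proof is the same over $\mathbb C$. Given the covariates, the least squares error $g$ has law $\mathcal{CN}(0,S_n^{-1})$, which gives the upper bound. The prior $\mathcal{CN}(0,I/\lambda)$ has Bayes risk $\mathbb E\operatorname{tr}\Sigma(S_n+\lambda I)^{-1}$, which gives the lower bound as $\lambda\downarrow0$.

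Put $T_n(\mu)=\mathbb E\operatorname{tr}S_n^{-1}=\mathbb E|g|^2$. The risk $R_n$ is invariant under invertible linear maps, so we may normalize $\Sigma=I/d$. Then $\mathbb E|x|^2=1$ and $R_n=T_n/d$.

### 2.2 The Laplace Transform

**Definition 2.2.** For $g\in\mathbb C^d$, let $e_x(g)=\exp(-|x^*g|^2)$, and define
$$\rho(g)=\mathbb E_x\,e_x(g),\qquad M(g)=\mathbb E_x[xx^*e_x(g)],\qquad m_\mu(dg)=\frac{d!}{\pi^d}\det M(g)\,dg .$$

The matrix $M(g)$ is positive definite. We use the coordinates
$$s=|g|^2,\qquad u=g/|g|,\qquad w=|x|^2,\qquad t=|x^*u|^2/w,$$
so that $e_x(g)=e^{-wst}$. If either $u$ or the direction of $x$ is uniform, then $t$ has density $(d-1)(1-t)^{d-2}$ on $[0,1]$. Write $\mathbb E_t$ for this law, and set
$$\varphi(s)=\mathbb E_t\,e^{-st},\qquad q(s)=-\varphi'(s)/\varphi(s),\qquad H(v)=v\Big(\frac{1-v}{d-1}\Big)^{d-1}.$$

For $\mu=\sigma$ we have $\rho(g)=\varphi(s)$. In that case $M(g)$ has eigenvalue $\varphi q$ along $u$ and eigenvalue $\varphi(1-q)/(d-1)$ on $u^\perp$. Hence $\det M=\varphi^dH(q)$.

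**Lemma 2.3.** *The function $\varphi$ decreases strictly from $1$ to $0$, and*
$$0<q\le\tfrac1d,\qquad \tfrac13\le(1/q)'\le1,\qquad 1-\varphi\le sq\le1,\qquad s=(d-1)\tfrac{1-\varphi}{\varphi}+sq .$$

The proof is in Appendix A.1.

## 3 Why Not Lower: The Limit for Every Design

This section has three parts.

- Subsection 3.1 derives identities that hold for all nondegenerate designs.
- Subsection 3.2 compares error distributions for unit-norm designs.
- Subsection 3.3 compares expected errors for general designs.

### 3.1 A Law Shared by All Designs

**Lemma 3.1.** *Let $\mu$ be nondegenerate. The least squares error has law $\binom nd\rho^k\,m_\mu$. The measure $m_\mu$ is a probability measure under which $\rho\sim\mathrm{Beta}(1,d)$. Consequently $\rho(g)\sim\mathrm{Beta}(k+1,d)$ when $g$ is the least squares error.*

*Proof.* Given the covariates, $g$ has density $\pi^{-d}\det S_n\prod_ie_{x_i}(g)$. Expanding the determinant gives the classical formula
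$$\mathbb E\Big[|\det(x_1,\dots,x_d)|^2\prod_{i\le d}e_{x_i}\Big]=d!\det M. \tag{1}$$
By Cauchy–Binet, $\mathbb E[\det S_n\prod_ie_{x_i}]=\binom nd\rho^k\,d!\det M$. This proves the first claim.

Integrating over $g$ with $n=d+j$ gives $\int\rho^j\,dm_\mu=\binom{d+j}d^{-1}$ for every $j\ge0$. These are the moments of $\mathrm{Beta}(1,d)$, and moments determine a law on $[0,1]$. ∎

The Beta law can be viewed as an instance of the Duistermaat–Heckman (1982) formula for the circle action $g\mapsto e^{i\theta}g$. A similar law appears in scenario optimization (Campi and Garatti, 2008). Its first moment is the leverage identity used by Mourtada (2022).

Holding one sample fixed gives a second identity.

**Lemma 3.2.** *Let $\mu$ be nondegenerate and $x\ne0$. If $\eta$ is Lipschitz on $[0,1]$ and $C^1$ on $(0,1]$, then*
$$\int e_x\big[\eta(\rho)\,x^*M^{-1}x+\eta'(\rho)\big]dm_\mu=\int\big[d\,\eta(\rho)+\rho\,\eta'(\rho)\big]dm_\mu=(d-1)\int\frac{\eta(\rho)}{1-\rho}\,dm_\mu .$$

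*Proof.* Let $S$ be $xx^*$ plus the contributions of $d+j-1$ independent samples. It is almost surely invertible. Apply Cauchy–Binet, separating the $d$-subsets that contain $x$ from those that do not. The first kind contributes $(d-1)!\,x^*\operatorname{adj}(M)x$ in place of (1). Taking the product over all $d+j$ vectors, we get
$$\mathbb E\Big[\det S\prod e_{x_i}\Big]=\frac{d!\det M}{d+j}\binom{d+j}d\,e_x\big[\rho^jx^*M^{-1}x+j\rho^{j-1}\big].$$
The left side integrates to $\pi^d$. This proves the first equality for $\eta=\rho^j$.

The case $j=0$ shows that the measure $e_x\,x^*M^{-1}x\,m_\mu$ has mass $d$. For general $\eta$, approximate $\eta'$ boundedly and pointwise on $(0,1]$ by polynomials, and use dominated convergence. The second equality is integration by parts against the density $d(1-\rho)^{d-1}$. ∎

### 3.2 Error Distribution for Unit-Norm Designs

We next bound a determinant by a quantity that is linear in the design. Define
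$$b_q(v)=\frac vq+(d-1)\frac{1-v}{1-q}-(d-1).$$
This function is affine in $v$, and $b_q(q)=1$.

**Lemma 3.3.** *Let $0<q\le1/d$. Then $b_q\ge0$ on $[0,1]$. For every unit vector $u$ and every bounded weight $\alpha(x)\ge0$,*
$$\det\mathbb E[\alpha\,xx^*]\le(\mathbb E[\alpha w])^{d-1}\,H(q)\,\mathbb E[\alpha w\,b_q(t)].$$

*Proof.* The function $H$ is concave on $[0,1/d]$ and attains its maximum over $[0,1]$ at $1/d$. Its tangent at $q$ is $H(q)b_q$ and has nonnegative slope. Hence $0\le H\le H(q)b_q$ on all of $[0,1]$.

Let $N=\mathbb E[\alpha xx^*]$, which we may assume is nonzero. Hadamard's inequality in an orthonormal basis containing $u$, followed by AM–GM, gives
$$\det N\le(\operatorname{tr}N)^d\,H(u^*Nu/\operatorname{tr}N).$$
Replacing $H$ by its tangent proves the claim. ∎

**Theorem 3.4 (Stochastic Domination).** *Let $n\ge d$, and let $\mu$ be nondegenerate with $|x|=1$ almost surely. For every $a>0$, the least squares error satisfies*
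$$\mathbb P_\mu(|g|^2\le a)\le\mathbb P_\sigma(|g|^2\le a).$$

*Proof.* Lemma 3.3 with $\alpha=e_x(g)$ and $q=q(s)$ gives
$$\rho^{1-d}\det M\le H(q)\,\mathbb E_x[b_q(t)e^{-st}].$$
Average over $u$ at fixed $s$. The right side becomes $H(q)\varphi(s)$, which is the value of the left side for $\sigma$. Therefore
$$\int_{s\le a}\rho^{1-d}\,dm_\mu\le\int_{s\le a}\varphi^{1-d}\,dm_\sigma. \tag{2}$$

Let $c=\varphi(a)^{n-1}$. For every $g$,
$$\mathbf 1_{s\le a}\,\rho^k\le\rho^{1-d}(\rho^{n-1}-c)_++c\,\rho^{1-d}\,\mathbf 1_{s\le a}, \tag{3}$$
with equality everywhere when $\mu=\sigma$. Integrate (3) against $\binom nd m_\mu$. By Lemma 3.1, the integral of the first term on the right does not depend on $\mu$. By (2), the integral of the second term is largest for $\sigma$. ∎

The bound extends to all estimators. Under a Gaussian prior the posterior is Gaussian, so Anderson's inequality and a vanishing prior precision give
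$$\sup_\beta\mathbb P_\mu(|\hat\beta-\beta|^2>a)\ge\mathbb P_\sigma(|g|^2>a).$$
See El Hanchi et al. (2024) for this quantile form of minimaxity. Normalized Fourier features have unit norm, so Theorem 3.4 covers them for any distinct frequencies and any input density.

### 3.3 Expected Error for General Designs

When norms vary, the factor $(\mathbb E[\alpha w])^{d-1}$ in Lemma 3.3 is no longer a power of $\rho$. We reweight the covariates according to their norms, and use Lemma 3.2 to compute the cost of doing so. In this subsection $n\ge\max(d+7,100)$.

Change variables to $r=-\log\varphi(s)\in[0,\infty)$, so that $dr=q\,ds$. Regard $s$, $\varphi$ and $q$ as functions of $r$, and let a dot denote $d/dr$. Each vector $g$ then has two levels:
$$r=-\log\varphi(|g|^2),\qquad \tilde r=-\log\rho(g).$$
They coincide for the spherical design. Define
$$W(r)=\int_r^\infty\frac{e^{-(n-1)v}}{q(v)}\,dv,\qquad h=-\frac{\dot W}W,\qquad \kappa=h-d+1,\qquad \omega=e^{(d-1)r}W,\qquad \chi=hq .$$
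These satisfy $\dot\omega=-\kappa\omega$ and $\chi\omega=e^{-kr}$. Set
$$B(r,\tilde r)=\log\frac{W(r)}{W(\tilde r)}+\chi(\tilde r)\,\big(s(r)-s(\tilde r)\big).$$

For a squared norm $w>0$, put
$$D=\max\{(d-1)(w-1),\,-\tfrac34(n-2)\},\qquad y=1+\frac D{n-2}\ge\frac14,\qquad \Gamma(w)=1+\frac{(1-1/y)^2}n .$$
The reweighting factor is
$$p_w(r)=\int_0^\infty h(r+v)\exp\Big(-Dv-\int_r^{r+v}h\Big)dv .$$

**Lemma 3.5.** *We have $n-2\le h\le n-\frac43$ and $\omega\le Ce^{-(k-1)r}$. Also $wp_w\le C$, $|\log p_w|\le\log4+w$ and $|\dot p_w|\le2p_w\le8$, where $C$ depends only on $n$ and $d$. Moreover,*
$$(d-1)(wp_w-1)\le-\kappa\log p_w+\dot p_w/p_w, \tag{4}$$
$$p_w(\tilde r)\le\Gamma(w)\,e^{B(r,\tilde r)}\,p_w(r)\qquad\text{for all }r,\tilde r\ge0. \tag{5}$$

The proof is in Appendix A.2.

Let $Q=\omega(\tilde r)\,m_\mu/Z$, where $Z$ makes $Q$ a probability measure. For a function $f$ of the level, define
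$$\langle f\rangle=\int f(\tilde r)\,dQ,\qquad \mathcal A[f]=(d-1)\Big\langle\frac f{1-e^{-r}}\Big\rangle .$$
By Lemma 3.1, $Z$, $\langle\cdot\rangle$ and $\mathcal A$ do not depend on the design. If $f$ is $C^1$ with $f$ and $\dot f$ bounded, then Lemma 3.2 with $\eta=\omega f$ gives, for every $x\neq0$,
$$\int e_x\Big[f\,x^*M^{-1}x+\frac{\kappa f-\dot f}\rho\Big]dQ=\big\langle(d+\kappa)f-\dot f\big\rangle=\mathcal A[f]. \tag{6}$$
On the left, $f$, $\dot f$ and $\kappa$ are evaluated at $\tilde r$. Finally, let
$$I(w)=\Big\langle\frac{w\,p_w}\varphi\,\mathbb E_t\big[b_q(t)e^{-wst}\big]\Big\rangle .$$

**Lemma 3.6.** *There is a constant $c_0=c_0(n,d)$ such that, for all $w>0$,*
$$\mathcal A[-\log p_w]+\Gamma(w)I(w)\le1+c_0(w-1).$$
*The inequality is strict unless $w=1$.*

The proof is in Appendix A.3.

**Theorem 3.7 (Minimax Risk).** *Let $d\ge2$ and $n\ge\max(d+7,100)$. Then $R_n(\mu)\ge R_n(\sigma)$ for every design $\mu$ on $\mathbb C^d$.*

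*Proof.* Normalize $\Sigma=I/d$. We may assume that $\mu$ is nondegenerate and that $T_n(\mu)<\infty$.

*Step 1: writing both risks under one measure.* By Lemma 3.1,
$$T_n(\mu)=\binom nd\int s(r)\rho^k\,dm_\mu,\qquad T_n(\sigma)=\binom nd\int s(\tilde r)\rho^k\,dm_\mu .$$
The second formula holds because its integrand depends only on $\rho$. It is finite by Lemma 2.3. Since $\rho^k=\chi(\tilde r)\omega(\tilde r)$,
$$T_n(\mu)-T_n(\sigma)=\binom ndZ\int\Big[B(r,\tilde r)+\log\frac{W(\tilde r)}{W(r)}\Big]dQ. \tag{7}$$

*Step 2: a bound at each $g$.* Fix $g\ne0$ and write $\tilde p=p_w(\tilde r)$. Normalize the integrand of (1) to a probability measure on $d$-tuples. Each of its one-point marginals is $d^{-1}e_x\,x^*M^{-1}x\,\mu(dx)$. Jensen's inequality for the product of the $d$ factors $\tilde p$ gives
$$\log\det M\le\mathbb E_x\big[(-\log\tilde p)\,e_x\,x^*M^{-1}x\big]+\log\det\mathbb E_x[\tilde p\,e_x\,xx^*].$$
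With $q=q(r)$, define $J=\rho^{1-d}\det M$ and
$$U=\mathbb E_x\Big[e_x\Big((-\log\tilde p)\,x^*M^{-1}x+\frac{(d-1)(w\tilde p-1)}\rho\Big)\Big],\qquad K=H(q)\,\mathbb E_x\big[\Gamma(w)\,w\,p_w(r)\,b_q(t)\,e_x\big].$$

Apply Lemma 3.3 with $\alpha=\tilde pe_x$. Then use $\log v\le v-1$ with $v=\mathbb E_x[w\tilde pe_x]/\rho$, and finally use (5). This gives
$$\log J\le U+B(r,\tilde r)+\log K.$$
A second use of $\log v\le v-1$ yields
$$B(r,\tilde r)+\log\frac{W(\tilde r)}{W(r)}\ge1-U-\frac{W(r)K}{W(\tilde r)J}. \tag{8}$$

*Step 3: integration.* The bounds in Lemma 3.5, together with the case $\eta=1$ of Lemma 3.2, show that $U$ is $Q$-integrable and justify Fubini's theorem. By (4), and by (6) with $f=-\log p_w$,
$$\int U\,dQ\le\mathbb E_x\,\mathcal A[-\log p_w].$$

The Lebesgue density of $Q$ is $d!\,W(\tilde r)J/(\pi^dZ)$. Therefore
$$\int\frac{W(r)K}{W(\tilde r)J}\,dQ=\mathbb E_x\Big[\frac{\Gamma(w)}Z\int\frac{\omega\,w\,p_w\,b_q(t)\,e_x}\varphi\,dm_\sigma\Big]=\mathbb E_x[\Gamma(w)I(w)],$$
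where the last step averages over $u$. Substituting into (7) and (8),
$$T_n(\mu)-T_n(\sigma)\ge\binom ndZ\;\mathbb E_x\big[1-\mathcal A[-\log p_w]-\Gamma(w)I(w)\big]. \tag{9}$$
The right side is nonnegative by Lemma 3.6, because $\mathbb Ew=1$. ∎

Thus $R_n(\sigma)$ is the best possible distribution-free lower bound in this range.

## 4 Where Equality Holds: The Spherical Design

### 4.1 Identifying the Minimizers

**Theorem 4.1 (Uniqueness).** *Under the conditions of Theorem 3.7, let $\Sigma=I/d$. Then $R_n(\mu)=R_n(\sigma)$ if and only if $xx^*$ has the same law under $\mu$ as under $\sigma$. For unit-norm designs this holds for every $n>d$.*

*Proof.* The risk depends only on the law of $xx^*$, so the condition is sufficient.

Conversely, suppose the risks are equal. If the norm is not assumed constant, then (9) and the strict inequality in Lemma 3.6 force $|x|=1$ almost surely. By Theorem 3.4, the two laws of $|g|^2$ are stochastically ordered. They have the same finite mean, so they coincide.

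Hence (3) is an equality almost everywhere, simultaneously for all rational $a>0$. This means that $\rho\ge\varphi(a)$ when $s\le a$, and $\rho\le\varphi(a)$ when $s>a$. By continuity, $\rho(g)=\varphi(|g|^2)$ for all $g$.

Expanding in $|g|^2$ shows that all the moments $\mathbb E|x^*g|^{2j}$ agree under $\mu$ and $\sigma$. By polarization, these determine all moments of the bounded random matrix $xx^*$, and hence its law. ∎

### 4.2 The Value of the Minimum

**Theorem 4.2 (Exact Value).** *For $n>d$,*
$$R_n(\sigma)=\frac1d\int_0^\infty\sum_{j=0}^{d-1}\binom nj(1-\varphi(s))^j\,\varphi(s)^{n-j}\,ds,$$
*and*
$$\frac{d-1}{n-d}+\frac1{n+1}\;\le\;R_n(\sigma)\;\le\;\frac{d-1}{n-d}+\frac1n .$$

*Proof.* By Lemma 3.1, $1-\varphi(|g|^2)\sim\mathrm{Beta}(d,k+1)$. This is the law of the $d$-th smallest of $n$ independent uniform variables. Integrating the tail of $|g|^2$ gives the formula.

The same law gives $\mathbb E[(1-\varphi)/\varphi]=d/k$. By Lemma 2.3, $T_n(\sigma)=d(d-1)/k+\mathbb E[sq]$. Lemma A.1 shows that $d/(n+1)\le\mathbb E[sq]\le d/n$. ∎

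For fixed $k\ge7$ and $d\to\infty$, the optimal bound exceeds $d/(n-d+1)$ by a factor tending to $(k+1)/k$.

## 5 Discussion and Conclusions

### 5.1 Limitations

The exact results are for complex covariates. A real design is a special complex design, so the lower bounds apply to it, but by Theorem 4.1 no real design attains the minimum risk. We do not prove that the real sphere is the easiest real design. Its transform $\rho(g)$ depends on two invariants of $g$, so $\rho(g)$ no longer determines $|g|$.

For designs with varying norms, we do not settle the cases $n\le d+6$ or $n<100$. These restrictions come from the scalar estimates in the appendix, whose constants we have not optimized. Theorem 3.4 has no such restriction.

### 5.2 Conclusions and Future Work

In the stated range, the spherical design is the easiest design for complex linear regression, and it is unique up to the symmetries of the problem. Among unit-norm designs it is optimal at every confidence level and every $n\ge d$. The corresponding questions for real covariates and for ridge regression remain open.

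## Appendix A: Remaining Proofs

### A.1 Proof of Lemma 2.3

Since $t>0$ almost surely, $\varphi$ decreases strictly from $1$ to $0$. Let $\mathbb E^s$ denote expectation under the density proportional to $(1-t)^{d-2}e^{-st}$ on $[0,1]$. Then $q=\mathbb E^st$ and $q'=-\operatorname{Var}^st$. So $q\le q(0)=1/d$ and $(1/q)'=\operatorname{Var}^s(t)/q^2$.

This density is nonincreasing, so it is a mixture of uniform densities on intervals $[0,v]$. Hence $\mathbb E^st^2\ge\frac43q^2$. It is also log-concave, and every log-concave density on $[0,\infty)$ satisfies $\mathbb Et^2\le2(\mathbb Et)^2$ (Karlin et al., 1961). Thus $\frac13\le(1/q)'\le1$.

It follows that $(1/\varphi)''=q^2\big(1-(1/q)'\big)/\varphi\ge0$. Convexity gives $s(1/\varphi)'\ge1/\varphi-1$, which is $sq\ge1-\varphi$.

The variable $st$ has density proportional to $e^{-z}(1-z/s)^{d-2}\mathbf 1_{z<s}$. This is $e^{-z}$ times a nonincreasing function, so its mean $sq$ is at most $1$.

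Finally, integration by parts gives $s(1-q)\varphi=s\,\mathbb E_t[(1-t)e^{-st}]=(d-1)(1-\varphi)$, which is the last identity. ∎

We also need the law of $st$ when $s$ is random.

**Lemma A.1.** *Let $n>d$. Draw $s=|g|^2$ from the spherical error law with $n$ samples, and then draw $t$ from the law of $\mathbb E^s$. Then $st$ is distributed as $\ell X$, where $X$ is standard exponential and $\ell\in(0,1)$ is independent of $X$. Moreover,*
$$\frac d{n+1}\le\mathbb E\ell=\mathbb E[sq]\le\frac dn .$$

*Proof.* Let $g'$ be the spherical error with $n-1$ samples. Let $x\sim\sigma$ be independent, and put $z=|x^*g'|^2$. By Lemma 3.1, for every $f\ge0$,
$$\mathbb Ef(st)=\frac nk\,\mathbb E[f(z)e^{-z}].$$
Given all the covariates, $z$ is exponential with mean $a=x^*S_{n-1}^{-1}x$. Writing $L=a/(1+a)$, we get
$$\mathbb Ef(st)=\frac nk\,\mathbb E[(1-L)f(LX)].$$
So $\ell$ has the law of $L$ tilted by $1-L$.

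Taking $f=1$ gives $\mathbb EL=d/n$. By concavity, $\mathbb E\ell=\frac nk\mathbb E[L(1-L)]\le d/n$. By Lemmas 2.3 and 3.1, $\mathbb E[sq]\ge\mathbb E[1-\varphi]=d/(n+1)$. ∎

### A.2 Proof of Lemma 3.5

Write $p=p_w$ and $\gamma(p)=p-1-\log p$. The representation
$$\frac{\gamma(p)}{(1-p)^2}=\int_0^1\frac{v\,dv}{1-v+vp}$$
shows that $\gamma(p)/(1-p)^2$ decreases in $p$, while $p\gamma(p)/(1-p)^2$ increases. Evaluating at $p=4$ gives
$$0.17\,(1-p)^2\le\gamma(p)\le0.72\,\frac{(1-p)^2}p\qquad(0<p\le4). \tag{10}$$

**Bounds on $h$.** By Lemma 2.3, $c:=\frac d{dr}\log(1/q)$ lies in $[\frac13,1]$. Since
$$\frac1{h(r)}=\int_0^\infty e^{-(n-1)v}\frac{q(r)}{q(r+v)}\,dv,$$
we obtain $h_-:=n-2\le h\le h_+:=n-\frac43$. Differentiating $h=e^{-(n-1)r}/(qW)$ gives $\dot h/h=h+c-(n-1)$. Hence $|\dot h|\le\frac23h$. Also $\kappa\ge k-1\ge6$, which gives the bound on $\omega$.

**Bounds on $p$.** We have $p(r)=\mathbb Ee^{-DV}$, where $V$ has hazard rate $h(r+\cdot)$. Note that $h+D\ge(n-2)/4>0$. Comparing $V$ with exponential variables shows that
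$$p\ \text{ lies between }\ \frac{h_+}{h_++D}\ \text{ and }\ \frac{h_-}{h_-+D}=\frac1y. \tag{11}$$
This gives $p\le4$ and the stated bounds on $wp$ and $|\log p|$. It also gives
$$|1-p|\le|1-1/y|\le\frac{h_++D}{h_-+D}\,|1-p|\le1.03\,|1-p|.$$

Differentiation yields $\dot p=(h+D)p-h$ and $\ddot p=(h+D)\dot p+\dot h(p-1)$. Since $\dot p$ is bounded,
$$\dot p(r)=\int_0^\infty\big[\dot h\,(1-p)\big](r+v)\,\exp\Big(-Dv-\int_r^{r+v}h\Big)dv .$$
Therefore
$$|\dot p/p|\le\lambda:=\tfrac23|1-1/y|\le\min\{2,\;0.7\,|1-p|\}. \tag{12}$$

**Inequality (4).** We have $(d-1)w\le D+h-\kappa$. Together with $\dot p=(h+D)p-h$, this gives
$$(d-1)(wp-1)\le\dot p+\kappa(1-p), \tag{13}$$
with equality when $D=(d-1)(w-1)$. The right side of (4) minus the right side of (13) equals $\kappa\gamma(p)+(1-p)\dot p/p$. By (10) and (12), this is at least $(6\cdot0.17-0.7)(1-p)^2\ge0$.

**Inequality (5).** Since $\chi=-d\log W/ds$ and $ds=h\,dr/\chi$,
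$$B(r,\tilde r)=\int_{\tilde r}^r\Big(\frac{\chi(\tilde r)}{\chi(v)}-1\Big)h(v)\,dv .$$
We have $\dot\chi/\chi=h-(n-1)\le-\frac13$. So, for either sign of $r-\tilde r$,
$$B(r,\tilde r)\ge(n-2)\int_0^{|r-\tilde r|}(1-e^{-v/3})\,dv .$$
Now use (12), the bound $1-e^{-v/3}\ge\min(v,1)/4$, and $\lambda<(n-2)/4$. They give
$$\log\frac{p(\tilde r)}{p(r)}-B(r,\tilde r)\le\int_0^\infty\Big(\lambda-\frac{(n-2)v}4\Big)_+dv=\frac{8(1-1/y)^2}{9(n-2)} .$$
The last quantity is below $0.09$, and $e^v\le1+1.05v$ on $[0,0.09]$. Its exponential is therefore at most $\Gamma(w)$ for $n\ge100$. ∎

### A.3 Proof of Lemma 3.6

Put $p=p_w$, $\delta=w-1$, $\bar h=\langle h\rangle$ and $c_0=\langle hsq\rangle$. Then $98\le n-2\le\bar h\le n-\frac43$ and $0\le c_0\le\bar h$. The functional $\mathcal A$ is positive, and (6) gives $\mathcal A[1]=\bar h+1$. We must show that
$$F(w):=\mathcal A[-\log p]+\Gamma(w)I(w)-1-c_0\delta\le0,$$
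with strict inequality for $w\ne1$.

**Case 1: $D=(d-1)\delta$.** For the spherical design, $x^*M^{-1}x=w\,(b_q(t)+d-1)/\varphi$. Equality in (13) gives $\kappa p-\dot p=h-(d-1)wp$. Apply (6) with $\mu=\sigma$ and $f=p$ to obtain
$$I(w)=\mathcal A[p]-\big\langle h\,\varphi(ws)/\varphi(s)\big\rangle .$$
Write $\varphi(ws)/\varphi(s)=1-sq\delta+j(s)$, where $j(s)=\mathbb E^s[e^{-\delta st}-1+\delta st]$. Then
$$F(w)=\mathcal A[\gamma(p)]-\langle hj\rangle+(\Gamma(w)-1)\,I(w). \tag{14}$$

Let $G(v)=v^2/(1+v)$ and $G_0=G(y-1)$. By (11), $p$ lies between $1$ and $1/y$. So (10) bounds the first term:
$$\mathcal A[\gamma(p)]\le0.72\,(\bar h+1)\,G_0 .$$
For the third term, $I(w)\le\mathcal A[p]\le4n$ and $(1-1/y)^2=G_0/y\le4G_0$. Hence
$$(\Gamma(w)-1)\,I(w)\le16\,G_0 .$$

It remains to bound $\langle hj\rangle$ from below. The densities of $st$ in Appendix A.1 have monotone likelihood ratio in $s$, and $e^{-\delta z}-1+\delta z$ is nondecreasing for $z\ge0$. So $j$ is nondecreasing in $s$, as is $1/q$.

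Since $h\omega=\varphi^k/q$, the ratio $\langle hj\rangle/\bar h$ is the mean of $j$ under the spherical error law tilted by $1/q$. Chebyshev's association inequality, Lemma A.1 and the convexity of $G$ give
$$\frac{\langle hj\rangle}{\bar h}\ge\mathbb E_\sigma\,j(|g|^2)=\mathbb E\,G(\ell\delta)\ge G\Big(\frac{d\,\delta}{n+1}\Big)\ge G\big((1-\tfrac2n)(y-1)\big).$$
Here we used that $G(a\delta)$ increases with $a\in[0,1]$, and that $\frac d{n+1}\ge\frac{d-1}n$. Because $y\ge\frac14$, the last expression is at least
$$\frac{(1-2/n)^2}{1+6/n}\,G_0\ge\Big(1-\frac{10}n\Big)G_0 .$$

Substituting the three bounds into (14) gives $F(w)\le(26.72-0.28\,\bar h)\,G_0\le-0.7\,G_0$. This is nonpositive, and it is negative unless $w=1$.

**Case 2: $D=-\frac34(n-2)>(d-1)\delta$.** Here $w<1$, $d-1>\frac34(n-2)$, $y=\frac14$ and $\Gamma(w)\le1.09$. By (11), $p\le4$ and
$$\frac1p\le\frac14+\frac1{2(n-4/3)}\le0.2551 .$$
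Thus $\mathcal A[-\log p]\le-1.366\,(\bar h+1)$.

To bound $I(w)$, we use three facts:

- $b_q(t)\le t/q+1$, because $q\le1/d$.
- $wt\,e^{-wst}\le1/(\mathrm es)$, where $\mathrm e$ is Euler's number.
- $w\varphi(ws)\le\varphi(s)$, because $sq\le1$ makes $s\varphi(s)$ nondecreasing.

Together with $sq\ge1-\varphi$, they give
$$\frac w\varphi\,\mathbb E_t[b_q(t)e^{-wst}]\le1+\frac1{\mathrm e}\Big(\frac1{1-\varphi}+\frac1\varphi\Big).$$

We have $\langle1/(1-\varphi)\rangle=(\bar h+1)/(d-1)\le1.36$. Since $\kappa\ge k-1$, the law of $\rho$ under $Q$ is $\mathrm{Beta}(k,d)$ tilted by a nondecreasing function. Hence $\langle1/\varphi\rangle\le(n-1)/(k-1)\le(n-1)/6$. Combining these bounds,
$$\Gamma(w)I(w)\le4.36\Big(1+\frac{1.36}{\mathrm e}+\frac{n-1}{6\mathrm e}\Big)\le6.6+0.27\,(n-1).$$

Finally, $-c_0\delta\le\bar h$. Therefore
$$F(w)\le4.6+0.27\,(n-1)-0.366\,(\bar h+1)\le4.6-0.096\,(n-1)<0 .$$
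∎
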